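# WHEN DOES A GENERATIVE PRIOR DETERMINE THE DICTIONARY? HIDDEN SYMMETRIES AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal from a generative model with $k$ latent variables can be decoded from $2k+1$ generic linear measurements, provided the measurement matrix is known. In dictionary learning under a generative coefficient prior, the generator is known and the matrix is not, and it has been unclear when the data determine the matrix at all. In this paper, we answer this question for generic dictionaries and arbitrary real-analytic generators, which include tanh, sigmoid and GELU networks with any weights. We prove that once the dictionary has more than $7k/2$ rows, every ambiguity comes from a *hidden symmetry*: a linear symmetry that appears after at most $k/2$ outputs are appended to the generator. We deduce that for $k\ge8$, the worst-case number of rows needed to determine the dictionary, up to the symmetries of the prior itself, is exactly $k(k+1)/2+1$. The threshold does not depend on the number of atoms, but it is quadratically larger than the threshold for decoding. We also show that $k+1$ rows suffice for ReLU generators, and that infinitely differentiable generators can require a nearly square dictionary. Above these thresholds, moment matching recovers the dictionary from noisy samples at the parametric rate, with no initialization.

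## 1 INTRODUCTION

The theory of sparse signals rests on two uniqueness statements. The first underlies compressed sensing (Donoho, 2006; Candès et al., 2006): a $k$-sparse vector $x\in\mathbb R^n$ is determined by $y=Ax$ when $A$ is a known generic matrix with $2k$ rows. The second underlies dictionary learning: with the same number of rows, a rich enough collection of such vectors $y$ determines $A$ itself, up to permuting and rescaling its columns (Aharon et al., 2006; Hillar & Sommer, 2015). Permutations and rescalings preserve sparsity, so this ambiguity is unavoidable. In the sparse model, then, not knowing the matrix costs no additional rows.

Generative models describe real signals more accurately than sparsity does, and the first statement has been carried over to them (Bora et al., 2017; Hand & Voroninski, 2018). Anonymous (n.d.) proposed the corresponding version of dictionary learning. One observes $y=A^*G(z)+\eta$, where $G:\mathbb R^k\to\mathbb R^n$ is a known generator, and seeks the dictionary $A^*\in\mathbb R^{m\times n}$. The same problem arises when one fits a new linear layer to a pretrained network, or calibrates an imaging system from unpaired data.

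The second statement has been missing in this setting. Anonymous (n.d.) points out that $A^*$ and $A^*B$ are indistinguishable whenever $BG(z)$ has the same law as $G(z)$, and assumes an initialization near one valid dictionary in order to break such symmetries. Are these symmetries the only ambiguity? If $A^*$ has full column rank, they clearly are. If $m\ll n$, the data reveal only one low-dimensional projection of the prior. The sparse analogy suggests that $m=O(k)$ rows should still be enough.

A simple example shows that they are not. Draw a uniform point on the $k$-dimensional sphere, and evaluate at that point an orthonormal basis of the polynomials of degree at most $d$. Now delete one basis polynomial $\lambda$, chosen so that the remaining coefficient vector has no symmetry. Each coordinate of $y$ is a polynomial with no component along $\lambda$. Rotating the sphere leaves the law of $y$ unchanged, but usually creates a component along $\lambda$ in each of the $m$ coordinates. Cancelling these components takes $m$ equations, and a rotation has $k(k+1)/2$ parameters. So other dictionaries explain the data perfectly until $m$ is quadratic in $k$.

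This ambiguity is caused by a symmetry that becomes visible only when the deleted feature is restored. Our main result is that, beyond $7k/2$ rows, this is the only mechanism.

### 1.1 Our contributions

For every analytic generator, we classify all dictionaries that produce the same data as a generic one with more than $7k/2$ rows. The same classification holds for every Lipschitz generator with $O(k+\sqrt{kn})$ rows (Theorem 5.1). We then determine how many rows make a generic dictionary identifiable up to the symmetries of the prior.

| Generator | Number of rows | Result |
|---|---|---|
| Analytic, $k\ge8$ | $k(k+1)/2+1$ suffice, and can be necessary | Theorem 5.2 |
| ReLU network, any weights | $k+1$ suffice | Proposition 6.1 |
| Analytic, with a generic expanding sigmoid output layer | more than $7k/2$ suffice | Proposition 6.2 |
| Infinitely differentiable, $k\geq 2$ | $(1-1/k)n$ can be necessary | Proposition 6.3 |

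In the identifiable regime, the estimator of Section 4 converges at rate $N^{-1/2}$ from $N$ noisy samples (Theorem 5.3). These guarantees are statistical, and we make no claim about running time.

**Notation** We write $u\sim v$ when two random vectors have the same law, and set $D=k(k+1)/2$ throughout. "Almost every" (a.e.) matrix refers to Lebesgue measure, and "analytic" means real-analytic. The Jacobian of $G$ is $\partial G$. The vectors $e_i$ are the standard basis, and $\pi$ is the projection onto the first $n$ coordinates.

## 2 RELATED WORK

**Dictionary learning.** Anonymous (n.d.) analyzes alternating minimization under a generative prior, assuming a warm start, a decoding oracle and a condition on the problem parameters. Classical uniqueness theorems for overcomplete dictionaries use sparsity (Aharon et al., 2006; Hillar & Sommer, 2015) or independence of the coefficients (Eriksson & Koivunen, 2004). Neither is available here.

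**Learning a linear map from unpaired data.** Gulrajani & Hashimoto (2022) give identifiability conditions for bijective linear maps between two distributions. Distribution matching is also used to learn forward operators in imaging (Meanti et al., 2025; Ryckeboer et al., 2026). For general operators, Proposition 3.1 of Meanti et al. (2025) uses second moments to determine the operator, after whitening, up to an arbitrary orthogonal $n\times n$ matrix. We determine which of these matrices can actually occur.

**Identifiability of generative models.** Measure-preserving maps are a classical source of ambiguity in nonlinear models (Hyvärinen & Pajunen, 1999). Kivva et al. (2022) show that an injective piecewise affine generator with Gaussian mixture latents is determined up to an affine change of latent variables. This is the closest result to Proposition 6.1, which needs neither injectivity nor Gaussian latents. On the computational side, there are efficient algorithms for smoothed polynomial generators (Chen et al., 2023) and lower bounds for worst-case ReLU generators (Chen et al., 2022).

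**Generic measurements of low-dimensional sets.** The sufficiency of $2k+1$ known measurements is a Whitney-type embedding theorem (Sauer et al., 1991; Breiding et al., 2021; Alberti et al., 2026). Tachella et al. (2022) study the reverse of our problem, with known operators and an unknown signal set.

**Sources of our techniques.** Lemma A.4 adapts the classical bound of $k(k+1)/2$ on the dimension of an isometry group (Kobayashi, 1972). Our passage from almost invariant subspaces to an invariant one is in the spirit of Schlichting (1980) and Bergman & Lenstra (1989). Their theorems do not suffice here, since we need the invariant subspace to contain the original one.

## 3 PROBLEM FORMULATION

Let $\mathcal Z\subseteq\mathbb R^k$ be open and connected, and let $G:\mathcal Z\to\mathbb R^n$ be locally Lipschitz. We observe i.i.d. samples $y^j=A^*G(z^j)+\eta^j$ with $z^j\sim p_z$. The noise is independent of $z^j$ and has finite moments of all orders. The generator, $p_z$ and the noise law are known. We write $x=G(z)$, $\mu$ for the law of $x$, and $X=G(\mathcal Z)$. The following assumptions are in force throughout.

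**Assumption 1 (Latent density.)** The law $p_z$ has a Lebesgue density. The density need not be smooth or have full support.

**Assumption 2 (Light tails.)** $\mathbb E\exp(c\|x\|)<\infty$ for some $c>0$. This holds for bounded generators, and for Lipschitz generators with Gaussian latents.

**Assumption 3 (Invertible outer product.)** The matrix $C^*=\mathbb E[xx^T]$ is invertible. Otherwise part of the dictionary has no effect on the data.

Write $A\equiv A'$ if $Ax\sim A'x$. The *symmetry group* of the prior is
$$\mathrm{Sym}(G)=\{B\in\mathbb R^{n\times n}:Bx\sim x\}.$$
It is closed and its elements satisfy $BC^*B^T=C^*$, so it is a compact Lie group. We call $A$ *identifiable* if every $A'\equiv A$ equals $AB$ for some $B\in\mathrm{Sym}(G)$. The competitor $A'$ ranges over all matrices, generic or not.

**Lifts and hidden symmetries.** A *lift* of $G$ with $s$ extra outputs is a map $\tilde G=(G,h\circ G)$, where $h:\mathbb R^n\to\mathbb R^s$ is Borel and $\tilde x=\tilde G(z)$ has a finite, invertible second moment matrix. We call the elements of $\mathrm{Sym}(\tilde G)$ *hidden symmetries*. If
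$$[A'\ \ 0]=[A\ \ 0]\,B\quad\text{for some }B\in\mathrm{Sym}(\tilde G),\tag{1}$$
then $A'\equiv A$. We say that the lift *explains* $A$ if, conversely, every $A'\equiv A$ satisfies (1).

## 4 OUR ALGORITHM

Let $M(A)$ be the vector of all moments of $AG(z)+\eta$ of order at most $d_0$. It is a polynomial in $A$ whose coefficients depend only on the known prior and noise law.

> **Algorithm 1: Moment matching**
>
> **Inputs:** Samples $y^1,\dots,y^N$ and an order $d_0\ge2$.
>
> **Estimate:** Compute the vector $\hat M$ of empirical moments of order at most $d_0$.
>
> **Return:** A global minimizer $\hat A$ of $\|M(A)-\hat M\|_2$.

This is the classical method of moments. Unlike reconstruction error, which depends on the prior only through the range of $G$, it uses the law of the coefficients. Its success depends on the structure of the set $\{A':A'\equiv A^*\}$, to which we now turn.

## 5 THEORETICAL RESULTS

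**Theorem 5.1 (Every ambiguity is a hidden symmetry)**

*(a) If $G$ is analytic, it has a lift with at most $k/2$ extra outputs that explains a.e. $A\in\mathbb R^{m\times n}$, for every $m>7k/2$.*

*(b) Every locally Lipschitz $G$ has a lift with at most $\sqrt{(2k+1)n}$ extra outputs that explains a.e. $A\in\mathbb R^{m\times n}$, for every $m\ge2k+1+2\lceil\sqrt{(2k+1)n}\rceil$.*

The lift depends only on the prior. The generator need not be injective, and its weights need not be generic.

**Theorem 5.2 (Sharp threshold for analytic priors)**

*(a) Let $G$ be analytic. If $k\ge8$ and $m>k(k+1)/2$, then a.e. $A\in\mathbb R^{m\times n}$ is identifiable. For every $k$, the same holds when $m>k(k+1)/2+2k$.*

*(b) For every $k\ge2$ and arbitrarily large $n$, there is a bounded analytic $G:\mathbb R^k\to\mathbb R^n$, with standard Gaussian latents and $\mathrm{Sym}(G)=\{I\}$, for which a.e. $A\in\mathbb R^{m\times n}$ fails to be identifiable whenever $m\le k(k+1)/2$. If $m<k(k+1)/2$, then a.e. $A$ lies on a nonconstant continuous path of equivalent dictionaries.*

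**Remark 1** *The range of the generator in (b) lies in a compact embedded $k$-manifold. For $2k<m<D$, a generic dictionary embeds this manifold, so it satisfies the set-restricted eigenvalue condition of Bora et al. (2017) with zero offset. Even so, no warm start isolates it.*

**Remark 2** *We treat the column norms as unknown, whereas Anonymous (n.d.) sets them to one. Our positive identifiability results for $m>2k$ also hold for a.e. dictionary with unit columns and $m+1$ rows. Indeed, the first $m$ rows then have a density, and by Lemma A.2(b) they determine the last row of any competitor. Our counterexamples do not constrain column norms.*

**Theorem 5.3 (Recovery without initialization)** *Suppose a.e. $A\in\mathbb R^{m\times n}$ is identifiable. There is an order $d_0$, depending on the prior and on $m$, such that for a.e. $A^*$ the output of Algorithm 1 satisfies*
$$\min_{B\in\mathrm{Sym}(G)}\|\hat A-A^*B\|_F=O_P(N^{-1/2}).$$

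The implied constant depends on the prior, the noise and $A^*$. We outline the main arguments below, and give complete proofs in Appendix A.

### 5.1 Proof of the classification (outline)

Let $V\subset L^2(\mu)$ be the $n$-dimensional space of linear functions of $x$. We identify a matrix with the tuple of its rows, so that $\mathbb R^{m\times n}=V^m$.

A *transport* is an operator $Tf=f\circ\phi$, where $\phi:\mathbb R^n\to\mathbb R^n$ is Borel and $\phi(x)\sim x$. Transports are linear isometries of $L^2(\mu)$ and are closed under composition, but they need not be surjective. If $A$ is injective on $X$, then every $A'\equiv A$ has the form $TA$ (Lemma A.2). Define
$$V_T=\{f\in V:Tf\in V\},\qquad r(T)=n-\dim V_T.$$
We call $r(T)$ the *defect*. It vanishes exactly when $\phi$ agrees almost surely with an element of $\mathrm{Sym}(G)$. Since $TV_T=V\cap TV$,
$$\dim(V+TV)=n+r(T).\tag{2}$$

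Call $T$ *separating* if $V_T$ separates the points of $X$. For $m_0>2k$, we say that $G$ satisfies the **$(m_0,\rho)$ defect bound** if a single nonzero polynomial $q$ on $V^{m_0}$ vanishes on $V_T^{m_0}$ for every separating $T$ with $r(T)>\rho$. Informally, only transports of small defect can turn a generic dictionary into another dictionary.

**Lemma 5.4 (Defects are small.)** *(a) If $G$ is analytic and $m_0>2k$, the defect bound holds with $\rho=\lfloor D/(m_0-2k)\rfloor$. (b) For any $G$ and $m_0>2k+1$, it holds with $\rho=\lfloor(2k+1)n/(m_0-2k-1)\rfloor$.*

For (a), suppose that every dictionary in an open set has a competitor of defect $r$. The subspace $V_T$ must then move with at least $m_0r$ degrees of freedom. Each motion gives a tangent vector field that is skew-symmetric up to a term involving $2r$ fixed functions. We show that such fields form a space of dimension at most $D+2kr$, regardless of $n$.

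**Lemma 5.5 (Small defects force a lift.)** *If $G$ satisfies the $(m_0,\rho)$ defect bound, it has a lift with at most $\rho$ extra outputs that explains a.e. $A\in\mathbb R^{m\times n}$, for every $m\ge m_0+\rho$.*

Defects could in principle add up under composition. The $\rho$ spare rows let us apply the defect bound to compositions as well, and this produces an invariant space slightly larger than $V$.

Theorem 5.1(a) follows by taking $m_0=3k+1$, for which $\rho=\lfloor k/2\rfloor$ and $m_0+\rho=\lfloor7k/2\rfloor+1$. Theorem 5.1(b) follows by taking $m_0=2k+1+\lceil\sqrt{(2k+1)n}\rceil$.

### 5.2 Proof of the threshold (outline)

For $k\ge8$ we have $D>4k$, so the choice $m_0=D$ gives $\rho=1$. Hence one extra output explains almost every dictionary with more than $D$ rows. We show that the symmetry group of this lift has dimension at most $D$. The last column of (1) imposes $m>D$ equations on this group, and generically only symmetries of $G$ itself satisfy them.

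The lower bound makes the example of Section 1 precise. At $m=D$ the solutions are isolated, and a degree argument supplies a second one.

## 6 EXAMPLES OF PRIORS

We now examine three classes of generators for which the number of rows needed differs from the analytic worst case.

**Generative prior given by a ReLU network.** Here the corners of the linear pieces rule out continuous hidden symmetries. The next result covers $G(z)=\mathrm{ReLU}(W_L\cdots\mathrm{ReLU}(W_1z+b_1)\cdots+b_L)$ with arbitrary weights and Gaussian or uniform latents.

**Proposition 6.1** *Let $G:\mathbb R^k\to\mathbb R^n$ be continuous and affine on each of finitely many polyhedra covering $\mathbb R^k$. Let the support of $p_z$ be a polyhedron, possibly $\mathbb R^k$. Suppose that this support is bounded or that $G$ is entrywise nonnegative. If $m\ge k+1$, then a.e. $A$ is identifiable.*

**Generative prior with a sigmoid output layer.** Theorem 5.1 reduces identifiability to a question about a compact group, which the last layer alone can settle. The hypothesis below holds for a.e. $W$ with more rows than columns.

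**Proposition 6.2** *Let $G(z)=\mathrm{sigmoid}(WH(z)+b)$, where $H$ is any analytic map and the column space of $W$ contains no nonzero integer vector. If $m>7k/2$, then a.e. $A$ is identifiable.*

**Generative prior built from group sparsity.** Without analyticity, different regions of latent space can carry independent symmetries. Deleting one linear feature from a group-sparse prior then gives the following.

**Proposition 6.3** *For every $k\ge2$ and arbitrarily large $n$, there is a compactly supported $C^\infty$ generator with standard Gaussian latents for which a.e. $A$ fails to be identifiable whenever $2k<m<(1-1/k)(n+1)$.*

## 7 CONCLUSION

We have described all ambiguities of a generic dictionary under an analytic generative prior once $m>7k/2$, and found the exact worst-case number of rows that removes them for $k\ge8$. Several questions remain. We do not know the exact threshold for $k\le7$, or whether Theorem 5.1(b) holds with $O(k)$ rows. Structured dictionaries, such as convolutions, are not generic and need a separate treatment. Finally, our proofs give no explicit bound on the moment order or the condition number. A quantitative theory would have to account for approximate hidden symmetries.

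## REFERENCES

M. Aharon, M. Elad, and A. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra and its Applications*, 416, 2006.

G. S. Alberti, D. Poletti, S. Sanna, and M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324, 2026.

Anonymous. Dictionary learning under generative coefficient priors, with applications to compression. Manuscript, n.d.

G. Bergman and H. Lenstra. Subgroups close to normal subgroups. *Journal of Algebra*, 127, 1989.

E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 1988.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

A. Bora, A. Jalal, E. Price, and A. Dimakis. Compressed sensing using generative models. In *ICML*, 2017.

P. Breiding, F. Gesmundo, M. Michałek, and N. Vannieuwenhoven. Algebraic compressed sensing. arXiv:2108.13208, 2021.

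E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59, 2006.

S. Chen, J. Li, and Y. Li. Learning (very) simple generative models is hard. arXiv:2205.16003, 2022.

S. Chen, J. Li, Y. Li, and A. Zhang. Learning polynomial transformations via generalized tensor decompositions. In *STOC*, 2023.

D. Donoho. Compressed sensing. *IEEE Transactions on Information Theory*, 52, 2006.

J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11, 2004.

I. Gulrajani and T. Hashimoto. Identifiability conditions for domain adaptation. In *ICML*, 2022.

P. Hand and V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. In *COLT*, 2018.

C. Hillar and F. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Transactions on Information Theory*, 61, 2015.

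A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 12, 1999.

B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Identifiability of deep generative models without auxiliary information. arXiv:2206.10044, 2022.

S. Kobayashi. *Transformation Groups in Differential Geometry*. Springer, 1972.

G. Meanti, T. Ryckeboer, M. Arbel, and J. Mairal. Unsupervised imaging inverse problems with diffusion distribution matching. arXiv:2506.14605, 2025.

J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

T. Ryckeboer, G. Meanti, and J. Mairal. Reconstruction-aware distribution matching for inverse problems with unpaired data. arXiv:2610.06297, 2026.

T. Sauer, J. Yorke, and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65, 1991.

G. Schlichting. Operationen mit periodischen Stabilisatoren. *Archiv der Mathematik*, 34, 1980.

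J. Tachella, D. Chen, and M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. arXiv:2203.12513, 2022.

## A APPENDIX

### A.1 Preliminaries

Replacing $G$ by $(C^*)^{-1/2}G$ and $A$ by $A(C^*)^{1/2}$, we assume $C^*=I$, except in Subsection A.6. The identification of $V$ with $\mathbb R^n$ is then an isometry.

We use three standard facts. See Bochnak et al. (1998) for the first two, and Bierstone & Milman (1988) for the third.

- **(F1)** A set defined by a first-order formula in real polynomial equations and inequalities is semialgebraic. Projection does not increase its dimension, which is at most the dimension of the projection plus the largest dimension of a fiber. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- **(F2)** If a projection of a semialgebraic set has nonempty interior, then it has an analytic section over some nonempty open set.
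- **(F3)** The zero set of an analytic map on an open subset of Euclidean space is a countable union of analytic submanifolds.

By Assumption 2, the law of $Ax$ is determined by its moments, which are polynomials in $A$. By Hilbert's basis theorem, finitely many of the moment equations imply all the others. Thus, **for each number of rows, $A\equiv A'$ is equivalent to the equality of finitely many moments**, and is an algebraic condition on $(A,A')$.

**Lemma A.1 (Generic kernels.)** *Let $F$ be a locally Lipschitz map from a $j$-dimensional manifold to $\mathbb R^n$, and let $m>j$. Then a.e. $A\in\mathbb R^{m\times n}$ annihilates no nonzero value of $F$.*

*Proof.* If $AF(u)=0$ and $F_i(u)\ne0$, then column $i$ of $A$ is a locally Lipschitz function of $u$ and the other columns. Such matrices form a locally Lipschitz image of a manifold of dimension $j+m(n-1)<mn$, which is a null set. ∎

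Taking $F(z,z')=G(z)-G(z')$ shows that a.e. $A$ is injective on $X$ when $m>2k$. Apply the same argument to $PG$, where the rows of $P$ are a basis of $V_T$. It shows that if $T$ is separating and $m>2k$, then a.e. element of $V_T^m$ is injective on $X$.

For $A\equiv A'$, let $\Gamma(A,A')$ be the set of pairs of rows $(a,a')$ such that $A$ with $a$ appended is equivalent to $A'$ with $a'$ appended. Membership is an algebraic condition on $(A,A',a,a')$.

**Lemma A.2 (Competitors come from transports.)** *Let $A$ be injective on $X$, and let $A'\equiv A$. (a) There is a unique transport $T$ with $A'=TA$. (b) We have $\Gamma(A,A')=\{(f,Tf):f\in V_T\}$.*

*Proof.* Since $X$ is $\sigma$-compact, the inverse of $A|_X$ extends to a Borel map $\psi:\mathbb R^m\to\mathbb R^n$. Put $\phi(x)=\psi(A'x)$. Then $\phi(x)\sim\psi(Ax)=x$. Also $A'x\in AX$ almost surely, so $A\phi(x)=A'x$. Any other such $\phi$ takes values in $X$ almost surely, and so agrees with this one.

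If $(Ax,ax)\sim(A'x,a'x)$, the almost sure identity $ax=a\psi(Ax)$ gives $a'x=a\psi(A'x)$. That is, $a'=Ta$. The converse holds because $\phi$ preserves $\mu$. ∎

**Lemma A.3 (Small groups are harmless.)** *If a lift explains a.e. $A\in\mathbb R^{m\times n}$ and $m>\dim\mathrm{Sym}(\tilde G)$, then a.e. $A$ is identifiable.*

*Proof.* Equation (1) gives $A\pi Be_i=0$ for $i>n$. Apply Lemma A.1 to the maps $B\mapsto\pi Be_i$. For a.e. $A$ it follows that $\pi Be_i=0$ for $i>n$, so $\pi B=B_0\pi$ for some matrix $B_0$. Then $B_0x=\pi B\tilde x\sim x$ and $A'=AB_0$. ∎

### A.2 Proof of Lemma 5.4

**Lemma A.4 (Counting almost skew tangent fields.)** *Let $w\in\mathbb R^p$, $v\in\mathbb R^d$ and a matrix $J$ with $p$ rows be jointly random. Suppose the column space $\tau$ of $J$ has dimension at most $k$, and that*

*(i) no nonzero linear functional of $(w,v)$ vanishes almost surely;*

*(ii) for every fixed matrix $U$, the rank of $UJ$ is almost surely constant.*

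*Let $\mathcal E$ be the space of pairs $(\Omega,R)\in\mathbb R^{p\times p}\times\mathbb R^{p\times d}$ such that $\Omega^T=-\Omega$ and $\Omega w+Rv\in\tau$ almost surely. Then $\dim\mathcal E\le D+kd$.*

*Proof.* Since $\mathcal E$ is finite-dimensional, we may discard a null set so that the inclusion holds at every outcome, for every element of $\mathcal E$.

*Step 1: removing $R$.* By (i), there are $d$ outcomes whose values of $v$ form a basis of $\mathbb R^d$. Let $C$ be the matrix with $Cv=w$ at these outcomes. Let $\mathcal E_0\subseteq\mathcal E$ consist of the pairs for which $\Omega w+Rv$ vanishes at these outcomes. Each outcome imposes at most $k$ linear conditions, so $\mathcal E_0$ has codimension at most $kd$.

On $\mathcal E_0$ we have $R=-\Omega C$. Hence $\Omega$ determines the pair, and $\Omega u\in\tau$, where $u=w-Cv$. By (i), no fixed nonzero vector is almost surely orthogonal to $u$.

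*Step 2: choosing test points.* For any fixed matrix $U$, the dimension of $\tau\cap\ker U$ is $\operatorname{rank}J-\operatorname{rank}UJ$, which is almost surely constant by (ii). Let $\kappa\le k$ be the almost sure dimension of $\tau$. We choose outcomes $(u_j,\tau_j)$, $1\le j\le\kappa$, such that, with $H_j=\{u_1,\dots,u_j\}^\perp$ and $H_0=\mathbb R^p$,
$$\dim(\tau_j\cap H_{j-1})=\kappa-j+1,\qquad\dim(\tau\cap H_j)=\kappa-j\ \text{ almost surely}.\tag{3}$$

Suppose the first $j-1$ outcomes are chosen, and let $(u',\tau')$ be an independent copy of $(u,\tau)$. The space $\tau\cap H_{j-1}$ is almost surely nonzero, so with positive probability $u'$ is not orthogonal to it. By Fubini's theorem, for a set of values of $u'$ of positive probability, the space $\tau\cap H_{j-1}\cap u'^\perp$ has dimension $\kappa-j$ with positive probability, and hence almost surely. Choose $(u_j,\tau_j)$ from this set, avoiding the null set where the first equality in (3) fails.

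*Step 3: counting.* Let $\mathcal E_j\subseteq\mathcal E_0$ be defined by $\Omega u_1=\dots=\Omega u_j=0$. By skew symmetry, every $\Omega$ in $\mathcal E_j$ has its image in $H_j$. So on $\mathcal E_{j-1}$ we have $\Omega u_j\in\tau_j\cap H_{j-1}$, and $\mathcal E_j$ has codimension at most $\kappa-j+1$ in $\mathcal E_{j-1}$.

On $\mathcal E_\kappa$ we have $\Omega u\in\tau\cap H_\kappa=\{0\}$ almost surely, so $\Omega=0$. Therefore $\dim\mathcal E_0\le\kappa(\kappa+1)/2\le D$. ∎

**Lemma A.5 (Tangency.)** *Let $P(t)$ and $Q(t)$ be $p\times n$ matrices depending analytically on $t$ in an open subset $\mathcal O$ of Euclidean space. For a.e. $t$, the following holds for a.e. $z$. Whenever $PG(z')=QG(z)$, the derivatives $\dot P,\dot Q$ in every direction $\dot t$ satisfy*
$$\dot QG(z)-\dot PG(z')\in\operatorname{Im}\big(P\,\partial G(z')\big).$$

*Proof.* By (F3), the set $\{(t,z,z'):P(t)G(z')=Q(t)G(z)\}$ is a countable union of analytic submanifolds. By Sard's theorem, a.e. $(t,z)$ is a regular value of the projection of each of them to $\mathcal O\times\mathcal Z$. At any point above such a value, $(\dot t,0)$ lifts to a tangent vector $(\dot t,0,\dot z')$. Differentiating the defining equation along this vector gives $\dot PG(z')+P\,\partial G(z')\dot z'=\dot QG(z)$. Fubini's theorem finishes the proof. ∎

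**Proof of Lemma 5.4(a).** Write $m=m_0$, and fix $r\le n$ with $r(m-2k)>D$. Let $\mathcal B_r$ be the set of $A\in\mathbb R^{m\times n}$ for which there exist $A'\equiv A$ and $P,Q\in\mathbb R^{(n-r)\times n}$ such that
$$PP^T=QQ^T=I,\qquad\Gamma(A,A')=\{(cP,cQ):c\in\mathbb R^{1\times(n-r)}\}.$$
This set is semialgebraic by (F1). Let $T$ be separating with defect $r$. By Lemma A.2, and since $T$ is an isometry, $\mathcal B_r$ contains every element of $V_T^m$ that is injective on $X$. These elements are dense in $V_T^m$. It therefore suffices to show that $\mathcal B_r$ has empty interior. We can then take $q$ to be the product, over $r$, of nonzero polynomials vanishing on $\mathcal B_r$.

Suppose $\mathcal B_r$ has nonempty interior. By (F2), we can choose $A',P,Q$ as analytic functions of $A$ on a nonempty open set $\mathcal O$. A row of $A$ and the corresponding row of $A'$ always form a pair in $\Gamma(A,A')$, so
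$$A=AP^TP\quad\text{on }\mathcal O.\tag{4}$$

Fix $A\in\mathcal O$ that is injective on $X$ and at which the conclusion of Lemma A.5 holds. Let $T$ and $\phi$ be given by Lemma A.2. The rows of $P$ are then a basis of $V_T$, and $P\phi(x)=Qx$.

Draw $z\sim p_z$ and put $x=G(z)$ and $x'=\phi(x)$. Draw $z'$ from $p_z$ conditioned on $G(z')=x'$. Since $x'\sim x$, the marginal law of $z'$ is $p_z$. Complete $P$ and $Q$ to orthogonal matrices using $r\times n$ blocks $P_\perp$ and $Q_\perp$, and set
$$w=Qx=Px',\qquad v=(Q_\perp x,\ P_\perp x')\in\mathbb R^{2r},\qquad J=P\,\partial G(z').$$

We check the hypotheses of Lemma A.4. The $n+r$ coordinates of $(w,v)$ span $V+TV$, so they are linearly independent by (2). This gives (i). Each minor of $UP\,\partial G$ is analytic on the connected set $\mathcal Z$, so it vanishes identically or only on a null set. Since $z'$ has a density, this gives (ii).

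For any direction $\dot A$, we have $\dot Qx-\dot Px'=\Omega w+Rv$, where
$$\Omega=\dot QQ^T-\dot PP^T,\qquad R=[\,\dot QQ_\perp^T,\ -\dot PP_\perp^T\,].$$
Differentiating $PP^T=QQ^T=I$ shows that $\Omega$ is skew. Since $z$ has a density, Lemma A.5 shows that $\dot A\mapsto(\Omega,R)$ is a linear map into $\mathcal E$.

Finally, differentiate (4) and multiply on the right by $P_\perp^T$. This gives
$$\dot AP_\perp^T=AP^T\,\dot PP_\perp^T.$$
The left side ranges over all of $\mathbb R^{m\times r}$, and the right side is a linear function of $R$. Hence $mr\le\dim\mathcal E\le D+2kr$, contrary to the choice of $r$. ∎

**Proof of Lemma 5.4(b).** Write $m=m_0$ and $j=2k+1$, and fix $r\le n$ with $r(m-j)>jn$. Let $F$ denote the first $j$ rows of $A$. Consider the pairs $(A,F')$ such that $F'\equiv F$, and the projection of $\Gamma(F,F')$ to its first component is an $(n-r)$-dimensional subspace containing the other rows of $A$. By (F1), these pairs form a semialgebraic set of dimension at most
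$$2jn+(m-j)(n-r)<mn.$$
So its projection to $A$ has empty interior. By Lemmas A.1 and A.2, this projection contains a.e. element of $V_T^m$ for every separating $T$ of defect $r$. We obtain $q$ as in part (a). ∎

### A.3 Proof of Lemma 5.5

Call $F\in V^{m_0}$ *regular* if it is injective on $X$ and $q(F)\ne0$. Call a transport $T$ *tame* if $V_T^{m_0}$ contains a regular tuple. The identity is tame. A tame $T$ is separating and has $r(T)\le\rho$. Moreover, a.e. element of $V_T^{m_0}$ is then regular, by the remark after Lemma A.1.

**Claim.** *Let $T$ be tame and $m\ge m_0+\rho$. For a.e. $A\in V^m$, every transport $S$ with $SA\in V^m$ has the following two properties: $ST$ is tame, and $S(V+TV)\subseteq V+STV$.*

To prove the claim, let $W=TV_T=V\cap TV$. It has codimension $r(T)\le\rho$ in $V$. Write $A=A_\parallel+A_\perp$, with rows in $W$ and in its orthogonal complement in $V$.

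Since $A_\perp$ has rank at most $\rho\le m-m_0$, there is an $m_0\times m$ matrix $L$ of full row rank with $LA_\perp=0$. Choose it as a measurable function of $A_\perp$ alone. For fixed $A_\perp$, the map $A_\parallel\mapsto T^{-1}LA_\parallel$ is a linear surjection from $W^m$ onto $V_T^{m_0}$. By Fubini's theorem, for a.e. $A$ we have $LA=TF$ with $F$ regular. Then $STF=L(SA)\in V^{m_0}$, so $ST$ is tame.

Also, since $m\ge\rho$, for a.e. $A$ the rows of $A$ together with $W$ span $V$. The transport $S$ maps these rows into $V$, and it maps $W$ into $STV$. So $SV\subseteq V+STV$, which proves the claim.

Now let $r^*\le\rho$ be the largest defect of a tame transport, and let $\mathcal M$ be the set of tame transports with this defect. Define
$$\tilde V=\bigcap_{T\in\mathcal M}(V+TV).$$
Then $V\subseteq\tilde V$ and $\dim\tilde V\le n+\rho$. The spaces involved are finite-dimensional, so finitely many transports $T_1,\dots,T_j\in\mathcal M$ already give the same intersection.

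Almost every $A$ is injective on $X$ and satisfies the claim for each $T_i$. Fix such an $A$, and let $A'\equiv A$. By Lemma A.2, $A'=SA$ for a transport $Sf=f\circ\phi$. Consider the inclusion
$$S(V+T_iV)\subseteq V+ST_iV.$$
By (2), the left side has dimension $n+r^*$. The right side has dimension at most $n+r^*$, because $ST_i$ is tame. So the two sides are equal, and $ST_i\in\mathcal M$. Since $S$ is injective,
$$S\tilde V=\bigcap_iS(V+T_iV)=\bigcap_i(V+ST_iV)\supseteq\tilde V.$$
Comparing dimensions gives $S\tilde V=\tilde V$.

Let the coordinates of $h$ be an orthonormal basis of the orthogonal complement of $V$ in $\tilde V$. This defines a lift with at most $\rho$ extra outputs and $\mathbb E[\tilde x\tilde x^T]=I$. It does not depend on $m$, $A$ or $A'$.

The equality $S\tilde V=\tilde V$ gives a matrix $B$ with $(\phi(x),h(\phi(x)))=B\tilde x$ almost surely. Since $\phi(x)\sim x$, we have $B\in\mathrm{Sym}(\tilde G)$. Finally,
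$$[A\ \ 0]B\tilde x=A\phi(x)=[A'\ \ 0]\tilde x$$
almost surely, which is (1). This proves Lemma 5.5, and with it Theorem 5.1. ∎

### A.4 Proof of Theorem 5.2(a)

For any $k$, take $m_0=D+2k+1$ in Lemma 5.4(a). Then $\rho=0$, so $G$ itself explains a.e. $A$ with $m\ge m_0$. This is identifiability.

Now let $k\ge8$ and $m_0=D$, so that $\rho=1$. Lemma 5.5 gives a lift with at most one extra output that explains a.e. $A$ with $m>D$. If there is no extra output, we are done. Otherwise let $K=\mathrm{Sym}(\tilde G)\subseteq O(n+1)$, with Lie algebra $\mathfrak k$. By Lemma A.3, it suffices to show that $\dim\mathfrak k\le D$. The extra output need not be analytic, so this requires an argument.

*Step 1: almost every orbit has dimension at most $k$.* The law $\tilde\mu$ of $\tilde x$ is $K$-invariant and is carried by the graph $\tilde X=\{(x,h(x)):x\in X\}$. By Fubini's theorem, for $\tilde\mu$-a.e. $\tilde x$, almost every point of the compact manifold $K\tilde x$ lies in $\tilde X$. So $\pi$ maps a full-measure subset of this orbit injectively into $X$.

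Consider the open subset of the orbit on which the differential of $\pi$ has its largest rank. By the constant rank theorem and Fubini's theorem, injectivity off a null set forces $\pi$ to be an immersion there. Since $X$ has Hausdorff dimension at most $k$, we conclude that $\dim(\mathfrak k\tilde x)\le k$.

*Step 2: restricting to an irreducible piece.* Real algebraic sets satisfy the descending chain condition, so there is a minimal algebraic set $Y\subseteq\mathbb R^{n+1}$ with $\tilde\mu(Y)>0$. Every polynomial either vanishes on $Y$ or is nonzero $\tilde\mu$-a.e. on $Y$. Let $E$ be the linear span of $Y$.

For $a\ne0$, the analytic function $a^TG$ is not identically zero, so it vanishes only on a null set. Hence every subspace of $\mathbb R^{n+1}$ of dimension less than $n$ is $\tilde\mu$-null, and $\dim E\in\{n,n+1\}$.

Suppose $\dim E=n$. The hyperplanes $BE$, for $B\in K$, have the same positive mass, and distinct ones meet in a null set. So there are finitely many of them, and $\mathfrak k$ annihilates the normal vector of $E$. In either case, therefore, $\mathfrak k$ acts faithfully on $E$ by skew maps.

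*Step 3: counting.* Apply Lemma A.4 in the space $E$, with $d=0$. Take $w$ to be $\tilde x$ conditioned on $Y$, and take the columns of $J$ to be the vectors $\Omega_iw$, where the $\Omega_i$ are a basis of $\mathfrak k$. Step 1 gives $\dim\tau\le k$. The minimality of $Y$ gives (i), and it also gives (ii) because the minors of $UJ$ are polynomials in $w$. Since $\mathfrak k\subseteq\mathcal E$, we get $\dim\mathfrak k\le D$. ∎

### A.5 Proofs of the lower bounds

**Lemma A.6 (Deleting one output.)** *Let $K\subseteq O(n+1)$ be a compact group, let $e=e_{n+1}$, and suppose the orbit $Ke$ has dimension $D'\ge m\ge1$. For a.e. $A\in\mathbb R^{m\times n}$, the set $\{u\in Ke:A\pi u=0\}$ contains a point other than $e$. Near $e$, it is a manifold of dimension $D'-m$.*

*Proof.* The tangent space of the orbit at $e$ lies in $e^\perp=\mathbb R^n$. So for a.e. $A$, the map $u\mapsto A\pi u$ on the orbit is a submersion at $e$. This proves the second assertion, and the first when $m<D'$.

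Let $m=D'$. If $e$ were the only zero, then $0$ would be a regular value with exactly one preimage. But a smooth map from a closed $m$-manifold to $\mathbb R^m$ is not surjective, so it has degree zero modulo 2, and every regular value has an even number of preimages (Milnor, 1965). ∎

When $K\subseteq\mathrm{Sym}(\tilde G)$, each such zero $u=Be$ gives a competitor $A'$ through (1).

**Proof of Theorem 5.2(b).**

*Step 1: an analytic map to the sphere.* Consider the standard Gaussian law on $\mathbb R^k$, and the law with density proportional to $(1+\|z\|^2)^{-k}$. They give the ball of radius $t$ mass $t^kF_1(t^2)$ and $t^kF_2(t^2)$ respectively, where each $F_i$ is positive and analytic on a neighborhood of $[0,\infty)$.

The map $\Psi_i(z)=F_i(\|z\|^2)^{1/k}z$ is an analytic diffeomorphism onto the open unit ball, and it carries the $i$-th law to the uniform law. Follow $\Psi_2^{-1}\circ\Psi_1$ by inverse stereographic projection. The result is an analytic map $\theta(z)$ carrying the Gaussian law to the uniform law on $S^k\subset\mathbb R^{k+1}$.

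*Step 2: the generator.* Choose distinct reals $c_0,\dots,c_k$ with sum zero, such that the set $\{c_i\}$ differs from $\{-c_i\}$. Put
$$\lambda(\theta)=\sum_ic_i\theta_i^2+\sum_i\Big(\theta_i^3-\frac3{k+3}\theta_i\Big).$$
The two sums are spherical harmonics of degrees two and three. Suppose $g\in O(k+1)$ satisfies $\lambda\circ g=\pm\lambda$. The quadratic part forces the sign to be $+$ and $g$ to be diagonal. The cubic part then forces $g=I$.

Fix $d\ge3$. Let $f_1,\dots,f_{n+1}$ be an orthonormal basis of the polynomials of degree at most $d$ on $S^k$, with $f_{n+1}$ proportional to $\lambda$. Put $F=(f_1,\dots,f_n)$ and $G=F\circ\theta$. This generator is bounded and analytic, and $n\to\infty$ as $d\to\infty$. The space $V=\lambda^\perp$ contains all affine functions of $\theta$. So $F$ is an embedding, and $\tilde G=(f_1,\dots,f_{n+1})\circ\theta$ is a lift.

*Step 3: $\mathrm{Sym}(G)$ is trivial.* Any $B\in\mathrm{Sym}(G)$ preserves the support $F(S^k)$, so $BF=F\circ\phi$ for a bijection $\phi$ of the sphere. Composition with $\phi$ preserves $V$. In particular, the coordinates of $\phi$ are polynomials.

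Define the degree of a polynomial function on the sphere as the least degree of a representative. A representative has least degree exactly when its top homogeneous part is not divisible by the irreducible polynomial $\|\theta\|^2$. So degrees add under multiplication.

For a nonzero linear form $\ell$, some nontrivial combination of $\ell^d$ and $\ell^{d-1}$ is orthogonal to $\lambda$, and so lies in $V$. Its composition with $\phi$ has degree at most $d$, which gives $(d-1)\deg(\ell\circ\phi)\le d$. Thus $\phi$ is an affine bijection of the sphere, and hence orthogonal. It preserves $V$, so $\lambda\circ\phi=\pm\lambda$. Therefore $\phi=I$ and $B=I$.

*Step 4: competitors.* Each $g\in O(k+1)$ acts on $(f_1,\dots,f_{n+1})$ by a matrix $B_g\in\mathrm{Sym}(\tilde G)$. By Step 2, the map $g\mapsto B_ge$ is a diffeomorphism onto an orbit of dimension $D$. For $m\le D$ and a.e. $A$, Lemma A.6 gives $g\ne I$ with $[A\ \ 0]B_g=[A_g\ \ 0]$. When $m<D$, it gives a nonconstant path of such $g$ through $I$.

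It remains to check that $A_g\ne A$ for $g\ne I$. View the first row of $A$ as a function on the sphere. Since $\lambda$ has a cubic part, $V$ projects onto the whole space of harmonics of degrees one and two. So for a.e. $A$, the quadratic part of this function has distinct eigenvalues, and its linear part is orthogonal to none of the eigenvectors. Only $g=I$ fixes such a function. ∎

**Proof of Proposition 6.3.** Let $\beta_1,\dots,\beta_b$ be nonzero smooth functions with disjoint compact supports in $(0,\infty)$. Put
$$\tilde x=(\beta_1(\|z\|)z,\dots,\beta_b(\|z\|)z)\in\mathbb R^{kb},$$
and scale the $\beta_i$ so that $\mathbb E[\tilde x\tilde x^T]=I$. At most one block is nonzero at a time, so the law of $\tilde x$ is invariant under $K=SO(k)^b$.

Choose a unit vector $e$ all of whose blocks are nonzero, and rotate coordinates so that it is the last basis vector. Let $n=kb-1$ and $G(z)=\pi\tilde x$. The orbit $Ke$ has dimension $(k-1)b=(1-1/k)(n+1)$.

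For $m$ in the stated range, a.e. $A$ is injective on $X$. By Lemma A.6, there is also $B\in K$ with $Be\ne\pm e$ and $A\pi B=A'\pi$ for some $A'$. Then $A'\equiv A$. Suppose that $A'=AB_0$ with $B_0\in\mathrm{Sym}(G)$. The points $\pi B\tilde x$ and $B_0\pi\tilde x$ lie in $X$ almost surely and have the same image under $A$, so they coincide. Hence $\pi B=B_0\pi$. This gives $Be=\pm e$, a contradiction. ∎

### A.6 Proofs for ReLU and sigmoid generators

**Proof of Proposition 6.1.** Split the support of $p_z$, up to a null set, into full-dimensional polyhedra on which $G$ is affine. Group these polyhedra by the affine hull of their image. This gives $\mu=\sum_{E\in\mathcal F}\mu_E$, where $\mathcal F$ is a finite set of distinct affine subspaces of dimension at most $k$. Each $\mu_E$ is nonzero and has a density on $E$, and its support is a finite union of polyhedra. Measures with densities on distinct affine subspaces are mutually singular, so a decomposition of this type is unique.

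For $E,E'\in\mathcal F$, only finitely many affine bijections $E\to E'$ carry $\mu_E$ to $\mu_{E'}$. To see this, note that such a map is an isometry for the Euclidean structures given by the two covariances. It also matches the closed convex hulls of the two supports. These hulls are polyhedra, and by hypothesis they contain no line. So the map is determined by its action on their finitely many vertices and unit extreme directions.

Since $m\ge k+1$, a.e. $A$ is injective on any fixed affine subspace of dimension at most $k+1$. Apply this to the affine hull of $E$ and a point of $E'\setminus E$, whenever $E'\not\subseteq E$. It follows that for a.e. $A$, the map $A$ is injective on each $E$ and the subspaces $AE$ are distinct.

Let $A'\equiv A$. The image of $\mu_E$ under $A'$ has a density on $A'E$. By uniqueness of the decomposition, there is a permutation $\sigma$ of $\mathcal F$ such that $A'E=A\sigma(E)$, with matching image measures. We have $\dim E\ge\dim\sigma(E)$, and summing over $E$ shows that equality holds. Thus $(A|_{\sigma(E)})^{-1}A'|_E$ is an affine bijection carrying $\mu_E$ to $\mu_{\sigma(E)}$.

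Together these maps define a transport $T$ with $A'=TA$. It belongs to a finite list that does not depend on $A$. Almost every $A$ avoids those subspaces $V_T^m$ from the list that are proper. For such $A$ we have $V_T=V$, so $A'=AB$ with $B\in\mathrm{Sym}(G)$. ∎

**Proof of Proposition 6.2.** By Theorem 5.1(a) and Lemma A.3, it suffices to show that $\mathrm{Sym}(\tilde G)$ is finite for every lift. Otherwise it contains a nontrivial circle subgroup $B(t)$, whose entries are trigonometric polynomials.

By Fubini's theorem, for a.e. $\tilde x$ the point $B(t)\tilde x$ lies in the graph $\tilde X=\{(x,h(x)):x\in X\}$ for a.e. $t$. Fix such an $\tilde x$ and put $x(t)=\pi B(t)\tilde x$. Then
$$\frac{x_j(t)}{1-x_j(t)}=R_j(e^{it})$$
for nonzero rational functions $R_j$. On an interval where all $x_j(t)$ lie in $(0,1)$, the vector $(\log R_j(e^{it}))_j$ lies in $b+\operatorname{Im}W$.

Differentiating shows that $(R_j'/R_j)_j$ takes values in the complexification of $\operatorname{Im}W$ on an arc, and therefore wherever it is defined. Its residue at any point of $\mathbb C$ is an integer vector in $\operatorname{Im}W$, so it is zero. Each $R_j$ thus has no zeros or poles in $\mathbb C$, and is constant.

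Hence $x(t)$ is constant. Since $\tilde X$ is a graph, $B(t)\tilde x$ is constant too. This holds for a.e. $\tilde x$, so $B(t)=I$ for all $t$, a contradiction. ∎

### A.7 Proof of Theorem 5.3

The moments of $Ax+\eta$ up to a given order determine those of $Ax$, by induction on the order. By Subsection A.1, we can therefore choose $d_0\ge2$ so that $M(A)=M(A')$ exactly when $A\equiv A'$. The polynomial map $M$ satisfies $M(AB)=M(A)$ for $B\in\mathrm{Sym}(G)$. It is proper, because it includes the second moments. In particular, $\hat A$ exists.

For a.e. $A^*$, the fiber of $M$ through $A^*$ is $A^*\mathrm{Sym}(G)$, and the Jacobian of $M$ attains its maximal rank at $A^*$. The constant rank theorem then gives $c>0$ such that
$$\min_{B\in\mathrm{Sym}(G)}\|A-A^*B\|_F\le c\,\|M(A)-M(A^*)\|_2$$
for all $A$ near $A^*$. By invariance, this inequality holds near the whole fiber. By properness, it holds whenever its right side is small enough. Finally, the definition of $\hat A$ and Chebyshev's inequality give
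$$\|M(\hat A)-M(A^*)\|_2\le2\|\hat M-M(A^*)\|_2=O_P(N^{-1/2}).\qquad∎$$
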